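# Optimal Stochastic Acceleration under Quasar-convexity and Strong Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

With exact gradients, a smooth star-convex function can be minimized as fast as a convex one. We show that this fails for stochastic gradients under the strong growth condition, and we determine the price. Let the sample losses be $L$-smooth with a common minimizer, let their mean be $\gamma$-quasar-convex, let $\rho$ be the growth constant, and put $\kappa=LR^2/\epsilon$. Outside a low-accuracy range, the optimal number of queries is $\Theta(\min\{\kappa/\gamma^2,\ \rho\sqrt\kappa/\gamma\})$ if each sample is queried once. It is $\Theta(\min\{\kappa/\gamma^2,\ \rho^{3/4}\sqrt\kappa/\gamma\})$ if samples can be reused. A new method attains the second bound with at most two queries per sample. The lower bounds hold for all randomized methods and lose no logarithmic factor. For $\gamma=1$ they hold even if every sample loss is star-convex, whereas convex sample losses need only $O(\sqrt{\rho\kappa})$ queries.

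## 1 Introduction

Quasar-convexity is one of the few non-convex structures under which momentum provably speeds up global minimization. With exact gradients, the accelerated convex rate survives up to a factor $1/\gamma$ (Hinder et al., 2020; Wang & Wibisono, 2023). The applications of this structure are learning problems of the form
$$\min_x\ f(x)=\mathbb E_\xi f_\xi(x),\tag{1}$$
in which only the sample losses $f_\xi$ are accessible. It is therefore important to know whether the agreement with the convex theory survives sampling.

Additive noise rules out an $O(1/t^2)$ rate. The standard assumption that restores it is strong growth, $\mathbb E\|\nabla f_\xi\|^2\le\rho\|\nabla f\|^2$. The classical accelerated bound is then $O(\rho^2LR^2/t^2)$ (Vaswani et al., 2019), which can be worse than that of plain SGD. Fu, Xu & Wilson (2023) state the bound $O(\rho LR^2/\gamma^2t^2)$ for quasar-convex functions, and they ask for stochastic lower bounds. We show that the correct factor is $\rho^2$ or $\rho^{3/2}$, depending on whether a sample may be queried twice.

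There are three contributions.

- *A faster method.* We obtain the rate $O\big(\frac{\rho^{3/2}LR^2}{\gamma^2t^2}+\frac{\sigma R}{\gamma\sqrt t}\big)$, where $\sigma$ measures any additive noise. For $\mu$-strongly quasar-convex functions with $\sigma=0$, the complexity is $O(\rho^{3/4}\gamma^{-1}\sqrt{L/\mu}\,\log(1/\epsilon))$. The method uses no function values, line search or full gradients.
- *Matching lower bounds.* For $\mu=\sigma=0$, the better of this method and SGD is optimal in $\rho$, $\gamma$ and $\kappa$ simultaneously. Among methods that query each sample once, linear dependence of the accelerated complexity on $\rho$ is optimal. Sample reuse is thus worth a factor $\rho^{1/4}$ at high accuracy.
- *A separation from convexity.* For $\gamma=1$, both lower bounds hold with every sample loss star-convex about the same minimizer. Such losses are polynomially harder than convex ones in both oracle models.

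Section 2 gives the background and the oracle models. Sections 3 and 4 state the upper and lower bounds. Complete proofs are in the appendices.

**Notation.** Norms are Euclidean. A function is $L$-smooth if its gradient is $L$-Lipschitz. Methods start at $0$, and $x^*$ is a minimizer of $f$ with $\|x^*\|\le R$. We write $f^*=f(x^*)$, $\kappa=LR^2/\epsilon$, $\bar a_k=A_{k+1}-A_k$ and
$$V(x)=\mathbb E\|\nabla f_\xi(x)\|^2 .$$
The symbols $O,\Omega,\Theta$ hide absolute constants only.

## 2 Background

**Definition 2.1 (Quasar-convexity).** Let $\gamma\in(0,1]$ and $\mu\ge0$. A differentiable function $f$ is $\mu$-strongly $\gamma$-quasar-convex about its minimizer $x^*$ if, for all $x$,
$$\tfrac1\gamma\langle\nabla f(x),x-x^*\rangle\ge f(x)-f^*+\tfrac\mu2\|x-x^*\|^2 .\tag{2}$$
For $\mu=0$ it is $\gamma$-quasar-convex. If also $\gamma=1$, it is star-convex.

### 2.1 Examples

Hardt et al. (2018) found this structure in the identification of linear dynamical systems. It also occurs in generalized linear models (see Wang & Wibisono, 2023). If a link $g$ satisfies $0<\alpha\le g'\le1$, then each loss $\frac12(g(a^\top x)-g(a^\top x^*))^2$ is $\min\{1,2\alpha\}$-quasar-convex. Here the structure belongs to every sample, which is why we also consider star-convex sample losses.

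### 2.2 Prior Deterministic Methods

Guminov & Gasnikov (2017) accelerate with a subspace search. Hinder et al. (2020) use a binary search, and they prove an $\Omega(\sqrt\kappa/\gamma)$ lower bound for deterministic methods. Wang & Wibisono (2023) remove the search by using the random momentum of continuized acceleration (Even et al., 2021).

### 2.3 Prior Stochastic Methods

Under interpolation, SGD needs $O(\kappa/\gamma^2)$ queries (Gower et al., 2021). Under strong growth, Vaswani et al. (2019) obtain $O(\rho\sqrt\kappa)$ for convex $f$. Gbaguidi & Hermant (2026) analyze a zeroth-order continuized method for quasar-convex $f$ with smooth samples. Their iteration bound also scales as $\rho\sqrt\kappa/\gamma$, times a dimension factor.

An improvement from $\rho$ to $\sqrt\rho$ has been announced twice. Mishkin et al. (2024) treated convex functions and later reported an error in their proof. Fu et al. (2023, Theorem E.2) treat quasar-convex functions and assume only that $f$ is smooth. In that generality the claim fails. Take $f_\xi(x)=\rho(x-R)^2/2$ with probability $1/\rho$, and $f_\xi=0$ otherwise. With probability at least $1/2$, the iterates do not move during the first $\rho/2$ steps. The substantive question concerns individually smooth samples, as assumed in the main text of that paper.

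The exponent $3/4$ is familiar from convex sums of $n$ non-convex functions (Allen-Zhu, 2018; Zhou & Gu, 2019), where the upper bound uses convexity and full gradients. Peng et al. (2026) prove tight finite-sum bounds under individual smoothness for stationary points and Polyak–Łojasiewicz functions. Novoselov et al. (2026) compare fresh and reused samples in convex federated optimization, and leave a separation in that setting open.

### 2.4 Motivation

The line search of Fu et al. evaluates one sampled loss at several points, whereas SGD evaluates it once. We ask what this extra access is worth under the following assumptions.

> **Assumption 2.2 (Smooth samples).** Every $f_\xi$ is $L$-smooth.
>
> **Assumption 2.3 (Strong growth).** $V(x)\le\rho\|\nabla f(x)\|^2+\sigma^2$ for all $x$.
>
> **Assumption 2.4 (Interpolation).** The point $x^*$ minimizes every $f_\xi$.

We take $\rho\ge1$ to be an integer, which affects only constants. Let $\xi_1,\xi_2,\dots$ be independent samples, hidden from the method. A *query* $(j,x)$ returns $f_{\xi_j}(x)$ and $\nabla f_{\xi_j}(x)$. A method is *one-pass* if it uses each label $j$ at most once.

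Consider all instances, in all dimensions, with $f$ $\gamma$-quasar-convex and with Assumptions 2.2–2.4 holding for $\sigma=0$. Let $Q_{\rm reuse}$ be the least query budget with which a randomized method, knowing the parameters, achieves $f(\hat x)-f^*\le\epsilon$ with probability at least $2/3$ on every such instance. Define $Q_{\rm one}$ in the same way for one-pass methods.

| Structure | Access | Complexity | Source |
|---|---|---|---|
| Convex samples | one-pass | $O(\rho^{1/2}\sqrt\kappa)$ | benchmark, Theorem 3.2 |
| Star-convex samples | reuse | $\Theta(\rho^{3/4}\sqrt\kappa)$ | Theorem 4.1 |
| Star-convex samples | one-pass | $\Theta(\rho\sqrt\kappa)$ | Theorem 4.1 |
| $\gamma$-quasar-convex mean | reuse | $\Theta(\rho^{3/4}\sqrt\kappa/\gamma)$ | Theorem 4.1 |
| $\gamma$-quasar-convex mean | one-pass | $\Theta(\rho\sqrt\kappa/\gamma)$ | Theorem 4.1 |

*Table 1. Query complexity for large $\rho$ and $\kappa\ge\rho^2$.*

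## 3 Algorithms

### 3.1 Quasar-accelerated Algorithms

An accelerated method pays for its mirror step with the progress of a descent step (Allen-Zhu & Orecchia, 2017). A stochastic mirror step costs a multiple of $V(x)$. We therefore look for descent proportional to $V(x)$, which can be much larger than $\|\nabla f(x)\|^2$.

Call a randomized map $\mathsf D$ an *$(m,\beta_0)$-descent map* if it makes at most $m$ queries, on newly drawn samples, and
$$\mathbb Ef(\mathsf D(x))\le f(x)-\beta_0\big(V(x)-4\sigma^2\big)\quad\text{for all }x.\tag{3}$$
We use three such maps, each started at $w_0=x$.

- **Option I.** Return $x-\nabla f_\xi(x)/(\rho L)$.
- **Option II.** Let $\eta=1/(2L\sqrt\rho)$, and let $v_0$ be the average of $4\rho$ sample gradients at $x$. With a new $\xi$ at each step, set
$$w_{j+1}=w_j-\eta v_j,\qquad v_{j+1}=v_j+\nabla f_\xi(w_{j+1})-\nabla f_\xi(w_j).$$
Return $w_\rho$. The estimator is SARAH (Nguyen et al., 2017).
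- **Option III.** Run SGD with stepsize $1/(2L)$ and return the average of $w_0,\dots,w_{4\rho-1}$.

Options I and III are one-pass. Option II queries each sample at most twice.

> **Algorithm 1** $(\mathsf D,p,t)$
>
> Set $\beta=p\beta_0$ and $y_0=z_0=0$.
>
> If $\mu=0$, set $A_k=\beta\gamma^2k^2/2$ and $B_k=1$. If $\mu>0$, set $A_k=(1+\gamma\sqrt{2\beta\mu})^k$ and $B_k=\mu A_k$.
>
> For $k=0,\dots,t-1$:
>
> 1. Put $c_k=\gamma A_kB_{k+1}/(\bar a_kB_k)$ and $\tau_k=U_k^{1/c_k}$, with $U_k$ uniform on $(0,1)$. If $c_k=0$, put $\tau_k=0$.
> 2. *Coupling step:* $x_{k+1}=(1-\tau_k)z_k+\tau_ky_k$.
> 3. *Mirror step,* with a new $\xi$: $\;z_{k+1}=B_{k+1}^{-1}\big(B_kz_k+\mu\bar a_kx_{k+1}-\frac{\bar a_k}\gamma\nabla f_\xi(x_{k+1})\big)$.
> 4. *Descent step:* $y_{k+1}=\mathsf D(x_{k+1})$ with probability $p$, and $y_{k+1}=x_{k+1}$ otherwise.
>
> Output $y_t$.

Step 1 is a discrete form of continuized momentum. If $p\le1/m$, the expected number of queries is at most $2t$.

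### 3.2 Convergence Analysis

Following Fu et al., we use the Lyapunov function
$$E_k=A_k(f(y_k)-f^*)+\tfrac{B_k}2\|z_k-x^*\|^2 .$$

**Proposition 3.1 (Descent maps).** Under Assumptions 2.2 and 2.3, the three options are descent maps with the following parameters.

| Option | Further assumption | $m$ | $\beta_0$ | $\mathcal L:=m/\beta_0$ |
|---|---|---|---|---|
| I | none | $1$ | $1/(2\rho^2L)$ | $2\rho^2L$ |
| II | none | $6\rho$ | $1/(16\sqrt\rho L)$ | $96\rho^{3/2}L$ |
| III | every $f_\xi$ convex | $4\rho$ | $1/(4L)$ | $16\rho L$ |

**Theorem 3.2.** Assume (2) and Assumptions 2.2 and 2.3, and let $\mathsf D$ be an $(m,\beta_0)$-descent map.

If $\mu=0$ and $p$ is chosen so that $\beta=\min\{1/\mathcal L,\ R/(2\gamma\sigma t^{3/2})\}$, then
$$\mathbb Ef(y_t)-f^*\le\frac{\mathcal LR^2}{\gamma^2t^2}+\frac{4\sigma R}{\gamma\sqrt t}.$$
If $\mu>0$, $\sigma=0$ and $p=1/m$, then
$$\mathbb Ef(y_t)-f^*\le\big(1+\gamma\sqrt{2\mu/\mathcal L}\big)^{-t}E_0 .$$

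Option I recovers the known dependence on $\rho$, and Option II gives the new rate. Option III is a proximal-point argument in the spirit of Lin et al. (2015). We include it only to make the comparison with convexity self-contained.

**Corollary 3.3.** For $\kappa\ge1$,
$$Q_{\rm one}=O\Big(\min\Big\{\frac\kappa{\gamma^2},\frac{\rho\sqrt\kappa}\gamma\Big\}\Big),\qquad Q_{\rm reuse}=O\Big(\min\Big\{\frac\kappa{\gamma^2},\frac{\rho^{3/4}\sqrt\kappa}\gamma\Big\}\Big).$$

## 4 Lower Bounds

Our main result is that Corollary 3.3 is sharp.

**Theorem 4.1 (Optimal complexity).** There is an absolute constant $C_0$ such that, for all $\gamma\in(0,1]$ and $\rho\ge C_0$,
$$Q_{\rm one}=\Theta\Big(\min\Big\{\frac\kappa{\gamma^2},\frac{\rho\sqrt\kappa}\gamma\Big\}\Big)\qquad\text{if }\kappa\ge C_0,$$
$$Q_{\rm reuse}=\Theta\Big(\min\Big\{\frac\kappa{\gamma^2},\frac{\rho^{3/4}\sqrt\kappa}\gamma\Big\}\Big)\qquad\text{if }\kappa\ge C_0\min\{\sqrt\rho,1/\gamma\}.$$
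The lower bounds remain valid if $\|\nabla f_\xi(x)\|^2\le\rho\|\nabla f(x)\|^2$ is required for every $\xi$ and $x$. For $\gamma=1$, they remain valid if in addition every $f_\xi$ is star-convex about $x^*$.

In particular, when $\kappa\le\rho^2$, no one-pass method improves on plain SGD for star-convex sample losses by more than a constant factor. At $\kappa=\rho^2$, star-convex samples cost $\Theta(\rho^2)$ queries in one pass and $\Theta(\rho^{7/4})$ with reuse. Convex samples cost $O(\rho^{3/2})$.

**Proof Sketch.** The hard instance is a product of two problems in separate variables, so that solving either one makes the loss vanish.

The first is a noiseless regression that needs about $\rho T$ samples. It supplies the slope toward $x^*$ that quasar-convexity requires. Alone, it has growth constant about $\rho T$, which is far too large.

The second is a non-convex chain of $T$ links, each costing about $\rho$ queries. It is not quasar-convex, but it keeps $\|\nabla f\|$ large and so lowers the growth constant of the product to $O(\rho)$.

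Under reuse, the noise that hides a link must be switched on together with that link, since otherwise two queries would cancel it. This costs a factor $\sqrt\rho$ in smoothness. Against one-pass methods the noise can stay on throughout, which accounts for the two exponents.

Hidden chains come from Carmon et al. (2020). Attaching noise to the first unfinished link comes from Arjevani et al. (2023).

## 5 Discussion

Under strong growth, star-convexity is strictly more expensive than convexity. A second query per sample recovers part of the difference, and further queries recover nothing more.

Three limitations remain. First, the reuse lower bound does not cover $\kappa<C_0\min\{\sqrt\rho,1/\gamma\}$, and we prove no matching bound for $\mu>0$. Second, for $\gamma<1$ our instances guarantee quasar-convexity only of the mean. The optimal dependence on $\gamma$ for individually quasar-convex samples is not determined here. Third, our bounds are minimax in the smoothness constant of the samples. Option I needs only that of $f$, and can be preferable when the latter is much smaller.

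## A Helpful Lemmas

**Lemma A.1 (Random coupling).** Let $c\ge0$ and $x=z+\tau(y-z)$, with $\tau$ drawn as in Step 1. Then
$$\mathbb E\langle\nabla f(x),x-z\rangle=c\,\big(f(y)-\mathbb Ef(x)\big).$$

*Proof.* The case $c=0$ is trivial. Otherwise $\tau$ has density $c\tau^{c-1}$. With $g(\tau)=f(z+\tau(y-z))$, the left side is $\int_0^1c\tau^cg'(\tau)\,d\tau$. Integrate by parts. ∎

Define $q(a)=\cos^2(\pi\|a\|)$ for $\|a\|\le1/2$, and $q(a)=0$ otherwise. This function is $2\pi^2$-smooth and satisfies
$$\|\nabla q\|^2=4\pi^2q(1-q),\qquad 0\le-\langle\nabla q(a),a\rangle\le2(1-q(a)).\tag{4}$$
The last inequality follows from $t\cos t\le\sin t$ on $[0,\pi/2]$. Given vectors $v_1,\dots,v_T$, put
$$q_j=q(x_j-v_j),\qquad\lambda_j=(1-q_j)\prod_{l<j}q_l .$$

**Lemma A.2 (Link weights).** We have $\sum_j\lambda_j\le1$. Along any line with direction $e=(e_1,\dots,e_T)$,
$$\sum_j|\lambda_j'|\le2\pi\|e\|,\qquad\sum_j|\lambda_j''|\le12\pi^2\|e\|^2\quad\text{a.e.}$$
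Moreover,
$$\sum_j\Big|\frac{\partial\lambda_j}{\partial q_l}\Big|\le2\prod_{i<l}q_i,\qquad\sum_j|\langle\nabla\lambda_j,x-v\rangle|\le4 .$$

*Proof.* Let $I_l$ be independent Bernoulli$(q_l)$ variables, with joint mass function $P=\prod_lP_l$. Then $\lambda_j$ is the probability that the first zero occurs at $j$. These events are disjoint, so it suffices to bound the $\ell_1$ norms of $P'$ and $P''$.

Put $Y_l=q_l'(I_l-q_l)/(q_l(1-q_l))$, with $Y_l=0$ if $q_l\in\{0,1\}$. Then $P_l'=P_lY_l$. The $Y_l$ are independent and centered, and $\mathbb EY_l^2\le4\pi^2\|e_l\|^2$ by (4). We have
$$P'=P\sum_lY_l,\qquad P''=P\Big[\Big(\sum_lY_l\Big)^2-\sum_lY_l^2\Big]+\sum_lP_l''\prod_{i\ne l}P_i .$$
Hence $\|P'\|_1\le2\pi\|e\|$ and $\|P''\|_1\le8\pi^2\|e\|^2+2\sum_l|q_l''|\le12\pi^2\|e\|^2$.

For the derivatives in $q_l$, the term $j=l$ contributes $\prod_{i<l}q_i$, and the terms $j>l$ together contribute at most as much. By (4), the last sum in the lemma is then at most $4\sum_l\lambda_l\le4$. ∎

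## B Proof of Proposition 3.1

Write $\Delta=f(x)-\mathbb Ef(\mathsf D(x))$.

**Option I.** Smoothness and strong growth give
$$\Delta\ge\frac{\|\nabla f(x)\|^2}{\rho L}-\frac{V(x)}{2\rho^2L}\ge\frac{V(x)-2\sigma^2}{2\rho^2L}.$$

**Option II.** Put $\Gamma=\sum_{j<\rho}\mathbb E\|\nabla f(w_j)\|^2$ and $S=\sum_{j<\rho}\mathbb E\|v_j\|^2$. The errors $v_j-\nabla f(w_j)$ form a martingale. Therefore, for $j<\rho$,
$$\mathbb E\|v_j-\nabla f(w_j)\|^2\le\frac{V(x)}{4\rho}+L^2\eta^2S=\frac{V(x)+S}{4\rho}.$$
Smoothness gives
$$f(w_{j+1})\le f(w_j)-\tfrac\eta2\Big(\|\nabla f(w_j)\|^2+(1-L\eta)\|v_j\|^2-\|v_j-\nabla f(w_j)\|^2\Big).$$
Summing and using $L\eta\le1/2$, we obtain
$$\Delta\ge\tfrac\eta2\big(\Gamma+S/4-V(x)/4\big).\tag{5}$$
Next, $V$ cannot fall much unless the path is long. Since $\mathbb E\|w_j-x\|^2\le\eta^2\rho S$,
$$V(x)\le2\,\mathbb EV(w_j)+2L^2\mathbb E\|w_j-x\|^2\le2\rho\,\mathbb E\|\nabla f(w_j)\|^2+2\sigma^2+S/2 .$$
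Averaging over $j<\rho$ gives $\Gamma+S/4\ge V(x)/2-\sigma^2$. By (5), $\Delta\ge\frac\eta8(V(x)-4\sigma^2)$.

**Option III.** Let $D(a,b)=f(a)-f(b)-\langle\nabla f(b),a-b\rangle$. For convex smooth samples, cocoercivity gives
$$V(w)\le2V(u)+4L\min\{D(u,w),D(w,u)\}.\tag{6}$$
Let $\eta=1/(2L)$ and $m=4\rho$. Let $u$ be the proximal point defined by $x-u=\eta m\nabla f(u)$. Since $\langle\nabla f(w),w-u\rangle=f(w)-f(u)+D(u,w)$, inequality (6) yields
$$\mathbb E\|w_{j+1}-u\|^2\le\mathbb E\|w_j-u\|^2-2\eta\,\mathbb E[f(w_j)-f(u)]+2\eta^2V(u).$$
Summation and Jensen's inequality give $\mathbb Ef(\mathsf D(x))-f(u)\le\frac{\eta m}2\|\nabla f(u)\|^2+\eta V(u)$. Also $f(x)-f(u)=D(x,u)+\eta m\|\nabla f(u)\|^2$. Strong growth at $u$, followed by (6), gives
$$\Delta\ge D(x,u)+\eta\big(V(u)-2\sigma^2\big)\ge\frac{V(x)-4\sigma^2}{4L}.\qquad∎$$

## C Proofs of Convergence Rates

### C.1 Proof of Theorem 3.2

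All iterates have finite second moments, because $V(x)\le\rho L^2\|x-x^*\|^2+\sigma^2$. Both parameter choices satisfy
$$B_{k+1}=B_k+\mu\bar a_k,\qquad\bar a_k^2\le2\beta\gamma^2A_{k+1}B_{k+1}.\tag{7}$$
Condition on $(y_k,z_k)$. Write $x=x_{k+1}$ and $\tilde z=(B_kz_k+\mu\bar a_kx)/B_{k+1}$, so that $x-\tilde z=\frac{B_k}{B_{k+1}}(x-z_k)$. Expand the mirror step around $\tilde z$ and use convexity of the squared norm:
$$\begin{aligned}\tfrac{B_{k+1}}2\mathbb E\|z_{k+1}-x^*\|^2\le{}&\tfrac{B_k}2\|z_k-x^*\|^2+\bar a_k\,\mathbb E\Big[\tfrac\mu2\|x-x^*\|^2-\tfrac1\gamma\langle\nabla f(x),x-x^*\rangle\Big]\\&+\frac{\bar a_kB_k}{\gamma B_{k+1}}\mathbb E\langle\nabla f(x),x-z_k\rangle+\frac{\bar a_k^2\,\mathbb EV(x)}{2\gamma^2B_{k+1}}.\end{aligned}$$
By (2), the second term is at most $-\bar a_k\mathbb E[f(x)-f^*]$. By Lemma A.1, the third equals $A_k(f(y_k)-\mathbb Ef(x))$. With (7), the right side is at most
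$$E_k-A_{k+1}\mathbb E[f(x)-\beta V(x)-f^*].$$
By (3), $\mathbb Ef(y_{k+1})\le\mathbb E[f(x)-\beta V(x)]+4\beta\sigma^2$. Hence
$$\mathbb EE_{k+1}\le\mathbb EE_k+4\beta\sigma^2A_{k+1}.$$

**Case 1: $\mu=0$.** Here $E_0\le R^2/2$, so $\mathbb Ef(y_t)-f^*\le R^2/(\beta\gamma^2t^2)+4\beta\sigma^2t$. Substitute the stated value of $\beta$.

**Case 2: $\mu>0$ and $\sigma=0$.** Here $\mathbb Ef(y_t)-f^*\le E_0/A_t$ with $\beta=1/\mathcal L$. ∎

### C.2 Proof of Corollary 3.3

Run Option I or II with $t=\lceil\sqrt{8\mathcal LR^2/\epsilon}/\gamma\rceil$, and abort if more than $16t$ queries are needed. Two applications of Markov's inequality give success probability at least $3/4$.

For the other term we recall the argument of Gower et al. (2021). Interpolation and smoothness give $V\le2L(f-f^*)$. SGD with stepsize $\gamma/(2L)$ therefore decreases $\mathbb E\|x-x^*\|^2$ by at least $\frac{\gamma^2}{2L}\mathbb E[f(x)-f^*]$ per step. A uniformly chosen iterate among the first $t$ has expected gap at most $2LR^2/(\gamma^2t)$. ∎

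## D Proofs of Complexity Lower Bounds

Below, $C$ and $c$ are positive absolute constants that may change from line to line. The construction uses a large absolute constant $M$, on which $C$ and $c$ do not depend.

### D.1 The Hard Instances

There are two versions: Model R for methods with reuse, and Model O for one-pass methods. Fix an integer $r\ge1$. Put $b=\sqrt r$ in Model R and $b=r$ in Model O. Let $T$ be a multiple of $4$ with
$$T\ge\max\{b,1/\gamma\}.\tag{8}$$
Set
$$n=rT,\qquad\theta=\min\{1,16\gamma\},\qquad R_0=\theta T^{3/2}\ \ge\sqrt T .$$

**Variables and keys.** Let $d$ be a large multiple of $4n$. Partition the coordinates of $\mathbb R^d$ into $n$ equal blocks, with projections $\Pi_i$. Also partition them into $4r$ equal blocks, with projections $\Pi'_a$.

The instance depends on *keys* $s\in\{\pm d^{-1/2}\}^d$ and $v_1,\dots,v_T\in\mathbb R^d$. They are *admissible* if $\|\Pi'_av_j\|^2\le1/r$ for all $a$ and $j$. This implies $\|v_j\|\le2$. The variable and the minimizer are
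$$X=(w,y,x_1,\dots,x_T),\qquad X^*=(R_0s,0,v_1,\dots,v_T),$$
where every block lies in $\mathbb R^d$. We abbreviate $u=w/R_0$, but gradients of functions of $X$ are always taken in $X$. The radial derivative is
$$\mathcal DG=\langle\nabla G(X),X-X^*\rangle.$$

**Cutoffs.** Fix the following functions. The first three are $C^\infty$, with profiles that do not depend on any parameter.

- $\varphi:[0,\infty)\to[0,\infty)$ is nondecreasing, equals $t$ for $t\le36$, and is constant for $t\ge49$.
- $\zeta(a)$ is nonincreasing in $\|a\|$, equals $1$ for $\|a\|\le3$, and equals $0$ for $\|a\|\ge4$.
- $\chi$ is nondecreasing in $\|u-s\|$, equals $0$ for $\|u-s\|\le1/4$, and equals $1$ for $\|u-s\|\ge1/2$.
- $\psi(a)=(\|a\|-2)_+^2$.

The function $\psi$ is $2$-smooth, and
$$\langle\nabla\psi(a),a-a'\rangle\ge2\psi(a)\quad\text{whenever }\|a'\|\le2.\tag{9}$$

**Samples.** A sample contains an index $i$, uniform on $\{1,\dots,n\}$, and an independent second part.

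- In Model R, the second part is $a$, uniform on $\{1,\dots,4r\}$. Put $v_j^\xi=4r\,\Pi'_av_j$ and $g=0$.
- In Model O, it is $g\sim N(0,\frac rdI)$ conditioned on $\|g\|\le2\sqrt r$. Put $v_j^\xi=v_j$.

In both models, $\mathbb Ev_j^\xi=v_j$ and $\mathbb Eg=0$.

**Losses.** The confining terms are
$$\Psi=\psi(u)+\sum_{i=1}^n\psi(\theta\sqrt n\,\Pi_iu),\qquad\Psi'=\psi(y)+\sum_{j=1}^T\psi(x_j).$$
The regression factor is
$$\Phi_i=\varphi\big(n\|\Pi_i(\theta u-s)\|^2\big)+\theta(1-\theta)\varphi(\|u\|^2)+\varphi(\Psi).$$
With $q_j$ and $\lambda_j$ from Appendix A, the chain consists of
$$\Lambda=\Big(1-\frac2T\sum_jq_j\Big)_+^2,\qquad H_j^\xi=\varphi(\|x_j-y\|^2)+\zeta(y)\big(\|y\|^2-2\langle v_j^\xi,y\rangle\big),$$
$$h_\xi=\sum_j\lambda_jH_j^\xi-2\zeta(y/\sqrt r)\langle g,y\rangle,\qquad W_\xi=1+\frac{h_\xi}{MT}.$$
The first unfinished link $j$ pulls $y$ toward $v_j$, and pulls $x_j$ toward $y$. The sample loss is
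$$F_\xi=\chi\,\Lambda\,\Phi_i\,W_\xi+M\Psi+\Psi'/T.\tag{10}$$
Dropping the index $i$ or $\xi$ denotes expectation. By independence, $F=\chi\Lambda\Phi W+M\Psi+\Psi'/T$.

Sections D.2–D.4 assume admissible keys.

### D.2 Smoothness and Interpolation

The value, gradient, Hessian and radial derivative of $H_j^\xi$ are all bounded by $C(1+\|v_j^\xi\|)$. For the radial derivative, note that the gradient of the first summand vanishes unless $\|x_j-y\|\le7$, and that of the second vanishes unless $\|y\|\le4$.

In Model R, $\|v_j^\xi\|\le4\sqrt r$. In Model O, the term containing $g$ has value and radial derivative $O(r)$, gradient $O(\sqrt r)$, and Hessian $O(1)$. Lemma A.2 therefore gives, in both models,
$$|h_\xi|+|\mathcal Dh_\xi|\le Cb,\qquad\|\nabla h_\xi\|\le C\sqrt r,\qquad\operatorname{Lip}(\nabla h_\xi)\le Cr/b,\tag{11}$$
$$|h|+|\mathcal Dh|+\|\nabla h\|\le C.\tag{12}$$
By (8), for $M$ large,
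$$W_\xi,W\in[\tfrac12,\tfrac32],\qquad|\mathcal DW_\xi|\le W_\xi,\qquad|\mathcal DW|\le\gamma W.\tag{13}$$

**Lemma D.1.** We have $F_\xi\ge0=F_\xi(X^*)$ and $\|X^*\|^2\le C\gamma^2T^3$. Every $F_\xi$ is $CM\ell$-smooth, where $\ell=r/(bT)$.

*Proof.* The first claim follows from (13) and the vanishing of $\chi,\Psi,\Psi'$ at $X^*$. Also $\|X^*\|^2\le R_0^2+4T\le5R_0^2$.

Since $b\le r$ and $b\le T$, we have
$$R_0^{-2}\le1/T\le\ell,\qquad\theta^2n/R_0^2=r/T^2\le\ell.$$
The sum over $i$ in $\Psi$ is block separable, so $\Psi$ is $2(1/T+r/T^2)$-smooth. As $\Psi\ge0$, this gives $\|\nabla\Psi\|^2\le4(1/T+r/T^2)\Psi$. Consequently
$$\|\nabla\Phi_i\|^2+\operatorname{Lip}(\nabla\Phi_i)\le C(1/T+r/T^2).\tag{14}$$
The same quantity is at most $C/T$ for $\chi$ and $\Lambda$. By (11), it is at most $C\ell$ for $W_\xi$. All four factors are bounded by $C$, so their product is $C\ell$-smooth. The confining terms are $CM\ell$-smooth. ∎

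### D.3 Quasar-convexity

By radial monotonicity and (9),
$$\mathcal D\chi\ge0,\qquad\mathcal D\Lambda\ge0,\qquad\mathcal D\Psi\ge2\Psi,\qquad\mathcal D\Psi'\ge2\Psi'.\tag{15}$$
The vector $a_i=\sqrt n\,\Pi_i(\theta u-s)$ has radial derivative $a_i+(1-\theta)\sqrt n\,\Pi_is$, whose norm is at most $\|a_i\|+1$. Since $\varphi$ is eventually constant, the first two terms of $\Phi_i$ have bounded radial derivatives. The third has a nonnegative one. Thus
$$\mathcal D\Phi_i\ge-C\quad\text{everywhere}.\tag{16}$$
On the open set $\{\Psi<1\}$ we have $\|u\|<3$ and $\|a_i\|<4$ for every $i$. There,
$$\Phi=\|\theta u-s\|^2+\theta(1-\theta)\|u\|^2+\Psi=\theta\|u-s\|^2+1-\theta+\Psi.\tag{17}$$
If $\Psi\ge1$, then $\Phi\ge1$. Together these give
$$\Phi\ge1/16\quad\text{whenever }\|u-s\|\ge1/4.\tag{18}$$

**Lemma D.2.** $F$ is $\gamma$-quasar-convex about $X^*$. If $\gamma=1$, every $F_\xi$ is star-convex about $X^*$.

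*Proof.* Put $G=\chi\Lambda\Phi W$. By (15), it suffices to prove $\mathcal DG-\gamma G\ge-M\Psi$.

If $\Psi\ge1$, then (13), (15) and (16) give $\mathcal DG-\gamma G\ge-C\ge-M\Psi$.

If $\|u-s\|<1/4$, then $G$ vanishes in a neighborhood.

In the remaining case, $\Psi<1$ and $P:=\|u-s\|^2\ge1/16$. Then $\theta P\ge\gamma(\theta P+1-\theta)$. This is immediate for $\theta=1$. For $\theta=16\gamma$ it follows from $\theta P+1-\theta\le16P$. So (17) gives $\mathcal D\Phi\ge2\gamma\Phi$, and
$$\mathcal DG\ge\chi\Lambda\,(W\mathcal D\Phi+\Phi\mathcal DW)\ge2\gamma G-\gamma G=\gamma G.$$

If $\gamma=1$, then on $\{\Psi<1\}$ we have $\Phi_i=n\|\Pi_i(u-s)\|^2+\Psi$, so $\mathcal D\Phi_i\ge2\Phi_i$. The same argument applies to $\chi\Lambda\Phi_iW_\xi$. ∎

### D.4 Strong Growth

**Lemma D.3.** For all $\xi$ and $X$, $\ \|\nabla F_\xi(X)\|\le CM\sqrt r\,\|\nabla F(X)\|$.

*Proof.* Write $F_\xi-F=\chi\Lambda Z$, where
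$$Z=(\Phi_i-\Phi)W_\xi+\Phi(W_\xi-W).$$
Only the first term of $\Phi_i$ depends on $i$, so $\|\nabla(\Phi_i-\Phi)\|\le C\sqrt r/T$. By (11), (14) and $b\le\min\{T,\sqrt{rT}\}$, we also have $\|\nabla\Phi\|\,|W_\xi-W|\le C\sqrt r/T$. It follows that $|Z|\le C$ and $\|\nabla Z\|\le C\sqrt r/T$. Hence
$$\|\nabla F_\xi-\nabla F\|\le C\Big(\Lambda\|\nabla\chi\|+\chi\|\nabla\Lambda\|+\sqrt r\,\frac{\chi\Lambda}T\Big).\tag{19}$$
We bound the three terms using $\|\nabla F\|$.

*The first term.* We have $\chi\Lambda W\mathcal D\Phi+M\mathcal D\Psi\ge0$. This follows from (17) if $\Psi<1$, and from (15) and (16) otherwise. Therefore
$$\langle\nabla_wF,w-R_0s\rangle\ge\Lambda\Phi W\,\mathcal D\chi=\Lambda\Phi W\,\|\nabla\chi\|\,\|w-R_0s\|.$$
By (13) and (18), $\Lambda\|\nabla\chi\|\le32\|\nabla F\|$.

*The other two terms.* Put $\alpha=\chi\Phi$, so that $\chi/16\le\alpha\le C$. The gradient in $(y,x_1,\dots,x_T)$ is
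$$\nabla_{y,x}F=\alpha W\nabla\Lambda+\frac{\nabla\Psi'}T+\frac{\alpha\Lambda}{MT}\nabla h.$$
The $x_j$-block of $\nabla\Lambda$ is a nonnegative multiple of $x_j-v_j$. So $\langle\nabla\Lambda,\nabla\Psi'\rangle\ge0$ by (9). With (12), this gives
$$\|\nabla F\|\ge\max\Big\{\frac\alpha2\|\nabla\Lambda\|,\frac{\|\nabla\Psi'\|}T\Big\}-\frac{C\alpha\Lambda}{MT}.\tag{20}$$
It remains to prove
$$\|\nabla F\|\ge\frac{c\,\alpha\Lambda}{MT}.\tag{21}$$
Indeed, (21) controls the third term of (19), and (20) and (21) together control the second.

Assume $\alpha\Lambda>0$, and put $S=\sum_lq_l(1-q_l)$. Let $c_0<1$ be a small absolute constant, fixed in Case 3 independently of $M$.

**Case 1: one of $y,x_1,\dots,x_T$ has norm above $3$.** Then $\|\nabla\Psi'\|\ge2$. For $M$ large, (20) gives $\|\nabla F\|\ge1/T$, which implies (21).

**Case 2: $S\ge c_0$.** By (4), $\|\nabla\Lambda\|=8\pi\sqrt{\Lambda S}/T\ge8\pi\sqrt{c_0}\,\Lambda/T$. For $M$ large, (20) implies (21).

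**Case 3: neither holds.** Since $\Lambda>0$, there is a first index $j$ with $q_j\le1/2$. It satisfies $\|x_j-v_j\|\ge1/4$ and
$$1-\lambda_j\le q_j+\sum_{l<j}(1-q_l)\le2S.$$
Let $e$ have $y$-block $y-v_j$, $x_j$-block $x_j-v_j$, and all other blocks zero. Then $\|e\|\le8$, $\partial_e\Lambda\ge0$ and $\partial_e\Psi'\ge0$. The cutoffs in $H_j$ are inactive, so
$$\partial_eH_j=2\|x_j-y\|^2+2\|y-v_j\|^2\ge\|x_j-v_j\|^2\ge\tfrac1{16}.$$
Among the $q_l$, only $q_j$ varies along $e$. Lemma A.2 and (4) thus give $\sum_l|\partial_e\lambda_l|\le2|\partial_eq_j|\le C\sqrt S$. All $H_l$ and $\partial_eH_l$ are bounded by $C$. Hence
$$\partial_eh\ge\tfrac1{16}-C(1-\lambda_j)-C\sqrt S\ge\tfrac1{32}$$
once $c_0$ is small enough. Then $8\|\nabla F\|\ge\partial_eF\ge\alpha\Lambda/(32MT)$, which proves (21). ∎

We now fix $M$ large enough for all the preceding arguments.

### D.5 Hiding the Keys

**Lemma D.4.** Let $d$ be large enough in terms of $r$ and $T$. Consider a randomized method with at most $Q=rT/4$ queries, which in Model O is one-pass. There are admissible keys for which its output satisfies $F\ge1/128$ with probability at least $1/2$.

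*Proof.* Draw $s$ uniformly and $v_j\sim N(0,I/d)$, all independently. In Model O, we may assume that query $t$ uses sample $t$, and we first let the noise vectors be unconditioned Gaussians. Fix the seed of the method and all sample indices $i$ and $a$. These are independent of the keys.

Pad the run to exactly $Q$ queries, and treat the output as point number $Q+1$. Point $t$ belongs to *stage* $j=\lceil t/r\rceil$. Call it *safe* if
$$\|u-s\|>\tfrac12\qquad\text{and}\qquad\|x_l-v_l\|>\tfrac12\ \text{ for all }l\ge j.$$

*An auxiliary oracle.* In stage $j$, answer each query using (10), with $\chi$ replaced by $1$ and with $q_l$ replaced by $0$ for all $l\ge j$. Near a safe point, this function equals $F_\xi$. So the true and auxiliary runs coincide if all points of the auxiliary run are safe.

For the analysis, disclose $v_1,\dots,v_{j-1}$ at the start of stage $j$. At each query, disclose $\Pi_is$ and the following information about $v_j$.

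- In Model R, disclose $\Pi'_av_j$.
- In Model O, disclose $\langle v_j,y\rangle$ and $o=\vartheta v_j+g$, where
$$\vartheta=\frac{\zeta(y)\prod_{l<j}q_l}{\zeta(y/\sqrt r)}\in[0,1]\qquad(0/0:=0).$$

These disclosures determine the auxiliary answer. In Model R this is immediate. In Model O, the auxiliary function depends on $(v_j,g)$ only through
$$\Big(\prod_{l<j}q_l\Big)\zeta(y)\langle v_j,y\rangle+\zeta(y/\sqrt r)\langle g,y\rangle.$$
The value and gradient of this expression at the query are determined by $\langle v_j,y\rangle$, by $\langle g,y\rangle=\langle o,y\rangle-\vartheta\langle v_j,y\rangle$, and by the vector $\zeta(y/\sqrt r)\,o$.

*Conditional laws.* Condition on all disclosures made before point $t$. They determine that point. Each disclosure observes a single key, and its design $(i,a,y,\vartheta)$ is determined by earlier disclosures. The keys therefore remain independent, and their conditional laws can be computed as if the designs were fixed.

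At least $3d/4$ coordinates of $s$ are still independent uniform signs, scaled by $d^{-1/2}$. Let $s'$ and $u'$ be the restrictions of $s$ and $u$ to these coordinates. Let $e$ be a unit vector whose span contains $u'$. Then
$$\|u-s\|^2\ge\tfrac34-\langle s',e\rangle^2,\qquad\mathbb E\langle s',e\rangle^2=1/d.$$
So $\|u-s\|\le1/2$ has conditional probability at most $2/d$.

Each $v_l$ with $l\ge j$ is conditionally Gaussian. Its covariance is $\nu$ times a projection of rank at least $3d/4$, with $\nu\ge1/(2d)$:

- For $l>j$, nothing has been observed.
- For $l=j$ in Model R, fewer than $r$ of the $4r$ blocks have been disclosed.
- For $l=j$ in Model O, there have been fewer than $r\le d/4$ exact linear measurements. On their common kernel, the precision is $d+\frac dr\sum\vartheta^2\le2d$.

By Anderson's inequality, a ball of given radius has the largest Gaussian mass when it is centered at the mean. Let $Y$ be chi-square with $3d/4$ degrees of freedom. Chebyshev's inequality then gives
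$$\Pr\big(\|x_l-v_l\|\le\tfrac12\big)\le\Pr(Y\le d/2)\le24/d.$$
Thus all $Q+1$ points are safe, except with probability at most $(Q+1)(24T+2)/d$. This bound also holds after averaging over the seed and the indices.

*Conclusion.* Consider the event that the keys are admissible and, in Model O, that all $Q$ noise vectors have norm at most $2\sqrt r$. Its probability tends to $1$ as $d\to\infty$. Conditioning on it gives admissible keys and exactly the sample law of Section D.1. For large $d$, some fixed admissible keys therefore make the true output safe with probability at least $1/2$.

The output belongs to stage $T/4+1$. If it is safe, then $\chi=1$ and $\Lambda\ge1/4$. By (13) and (18), $F\ge\frac14\cdot\frac1{16}\cdot\frac12=\frac1{128}$. ∎

### D.6 Proof of Theorem 4.1

The upper bounds are Corollary 3.3. By Lemmas D.1 and D.3, there is an absolute constant $C_1$ such that every $F_\xi$ is $C_1r/(bT)$-smooth and
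$$\|X^*\|^2\le R_1^2:=C_1\gamma^2T^3,\qquad\|\nabla F_\xi\|^2\le C_1r\|\nabla F\|^2.$$
Put $f_\xi(x)=256\,\epsilon\,F_\xi(R_1x/R)$ and $C_2=256C_1^2$. By Lemma D.2, this instance has all the properties required in the theorem, provided that
$$C_1r\le\rho,\qquad T\ge\max\{b,1/\gamma\},\qquad C_2\gamma^2T^2r/b\le\kappa.\tag{22}$$
By Lemma D.4, a method with $rT/4$ queries has gap at least $2\epsilon$ with probability at least $1/2$ on some such instance. The complexity therefore exceeds $rT/4$. It remains to choose $r$ and $T$. Write $K=\kappa/\gamma^2$.

**Case 1: one-pass methods, $b=r$.** Let $T$ be the largest multiple of $4$ with $C_2T^2\le K$, and let $r=\min\{\lfloor\rho/C_1\rfloor,T\}$. For $C_0$ large, $r\ge1$ and (22) holds. Then
$$rT=\Omega\big(\min\{\rho\sqrt K,\ K\}\big).$$

**Case 2: methods with reuse, $b=\sqrt r$.** Let $r=\lfloor c_1\min\{\rho,K^{2/3}\}\rfloor$ for a small absolute constant $c_1\le\min\{1,1/C_1\}$. Take $C_0$ large enough that $r\ge1$. Let $T$ be the largest multiple of $4$ with $C_2T^2\sqrt r\le K$.

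Since $K\ge(r/c_1)^{3/2}$, a small enough $c_1$ gives $T\ge\sqrt r$ and $T=\Theta(\sqrt K\,r^{-1/4})$. The condition $T\ge1/\gamma$ then holds as soon as $\kappa/\sqrt r$ exceeds a large absolute constant. Either hypothesis on $\kappa$ ensures this:

- If $\kappa\ge C_0\sqrt\rho$, then $\kappa/\sqrt r\ge C_0$.
- If $\kappa\ge C_0/\gamma$, then $\sqrt r\le K^{1/3}\le\kappa\,C_0^{-2/3}$.

Thus (22) holds for $C_0$ large, and
$$rT=\Omega\big(r^{3/4}\sqrt K\big)=\Omega\big(\min\{\rho^{3/4}\sqrt K,\ K\}\big).\qquad∎$$
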